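# Learning Juntas under Almost Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Juntas are known to be learnable from uniformly distributed examples whose attributes are flipped independently. It is determined how precisely this independence has to hold. Fix a noise rate $p\in(0,1/2)$, and call a noise distribution $\varepsilon$-close if it gives every noise vector its product probability up to a factor $1\pm\varepsilon$.

For random concepts on $d$ fixed variables, there is a sharp threshold at
$$\theta=\sqrt{\frac{1-2p}{1-2p+2p^2}}\;.$$
If $\lambda<\theta$, then under every $\lambda^d$-close noise almost all of these concepts can be learned exactly, in time polynomial in $2^d$ and the number of attributes. If $\lambda>\theta$, then under some $\lambda^d$-close and $\Omega(d)$-wise independent noise every algorithm has expected error at least $1/2-2^{-\Omega(d)}$ on almost all of them. This holds even if the algorithm knows the noise distribution and may draw any number of examples.

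For monotone $d$-juntas and the worst noise that is $2^{-t}$-close and $t$-wise independent, the least achievable error is $\Theta(\min\{1,\sqrt d/t\})$, where $\log d\le t\le cd$ and $c=c(p)>0$. It tends to $1/2$ if $t=o(\sqrt d)$. If only the noise rates are bounded, the critical rate for exactly learning monotone $d$-juntas under a known noise distribution is $1/(2\lfloor d/2\rfloor)$.

**Keywords:** juntas, attribute noise, bounded independence, monotone functions, Fourier analysis, lower bounds

## 1 Introduction

Algorithms that tolerate attribute noise usually assume that different attributes are corrupted independently. Real data satisfy such an assumption at best approximately. How much dependence does it take to make learning impossible?

Arpe [1] (see also Arpe and Reischuk [2]) showed that large classes of $d$-juntas on $n$ variables can be learned exactly and efficiently from uniformly distributed examples with product attribute noise. These classes contain all monotone juntas and almost all juntas. To justify the product assumption, he exhibited a dependent noise distribution with rates $1/8$ and $3/8$ under which the parity of two variables cannot be told from its negation [1, Theorem 4.5]. That example says nothing about the classes for which his algorithm is fastest. It also leaves open whether weak dependence is harmless for them.

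The underlying theory is due to Bshouty, Jackson, and Tamon [4]. Noise multiplies each Fourier coefficient $\hat f(I)$ by a factor $\alpha_I$, and they bound the sample complexity in terms of these factors, obtaining lower bounds for parities in particular. Goldman and Sloan [9] and Cheraghchi et al. [7] proved impossibility results of a different kind, in which both the noise rates and the attribute distribution are hidden from the learner. In our lower bounds, the attributes are uniform and the noise distribution is completely known.

Our main contribution is a noise distribution that is exponentially close to a product distribution at every point, but has $\alpha_I=0$ for all but an exponentially small fraction of the sets $I$. It yields lower bounds for typical and for monotone juntas, and we match both by algorithms.

To state the results, fix $p\in(0,1/2)$, let $\gamma=1-2p$, and let $\theta$ be as in the abstract. Under product noise, $\alpha_I=\gamma^{|I|}$. A relative perturbation of order $\gamma^d$ is enough to erase the single coefficient of a parity of $d$ variables, but a typical junta survives such a loss. We show that the critical perturbation for typical juntas is $(\theta+o(1))^d$ (Theorem 4.1). Below it, a truncated version of Arpe's algorithm learns exactly without being told the perturbation. Above it, the advantage of every algorithm over random guessing can be made exponentially small. The threshold is exponentially larger than the typical factor $\gamma^{d/2}$ that has to be cancelled. For $p=1/4$, for instance, $\gamma=0.5$, $\sqrt\gamma\approx0.707$, and $\theta\approx0.894$.

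For monotone juntas, we consider noise that is $2^{-t}$-close, $t$-wise independent, or both. In each case, the optimal error under the worst such noise is $\Theta(\min\{1,\sqrt d/t\})$ for $\log d\le t\le cd$ (Theorem 5.1). Finally, we allow arbitrary known noise with small rates. Exact learning of monotone juntas breaks down precisely at rate $1/(2\lfloor d/2\rfloor)$, and approximate learning at a rate of order between $1/\sqrt d$ and $(\log d)/\sqrt d$ (Theorem 6.1). We know of no earlier impossibility result for typical or monotone juntas with uniform attributes, known noise, and rates bounded away from $1/2$.

The noise distribution is obtained by applying an interpolation polynomial in the Laplacian of the cube to a complex product measure. Filtering Fourier levels by a polynomial in an operator is a familiar device, see for example Chen, Patel, and Servedio [6]. Here the result must be a probability distribution with optimal pointwise error. For monotone juntas, we add a pigeonhole argument and Talagrand's random DNF formulas [14], in the manner of Blum, Burch, and Langford [3] and Mossel and O'Donnell [12]. Amplification by composing with a noise-sensitive monotone function goes back to O'Donnell [13]; see Dachman-Soled et al. [8] for related lower bounds in agnostic learning. The upper bounds combine the two phases of [1] with the low-degree method [11, 5].

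Section 2 fixes the model, and Section 3 constructs the noise distribution. Typical juntas are treated in Section 4, monotone juntas in Section 5, and noise with small rates in Section 6.

## 2 Preliminaries

A *concept* is a function $f:\{0,1\}^n\to\{-1,+1\}$, where $-1$ stands for "true". It is *monotone* if $x\le y$ implies $f(x)\ge f(y)$, and it is a *$d$-junta* if it depends on at most $d$ variables. The class of monotone $d$-juntas is $\mathrm{MON}^n_d$. For $R\subseteq[n]$, let $\mathcal F_R$ be the class of concepts that depend only on variables in $R$. We assume $2\le d\le n$, and $\log$ denotes the binary logarithm.

We write $\chi_I(x)=(-1)^{\sum_{j\in I}x_j}$, $\langle f,g\rangle=\mathbb E_x[f(x)g(x)]$ for uniform $x$, and $\hat f(I)=\langle f,\chi_I\rangle$. A concept is *1-low* if $\hat f(j):=\hat f(\{j\})\neq0$ for every relevant variable $x_j$. For monotone $f$, the coefficient $\hat f(j)$ equals the influence of $x_j$. Hence every $f\in\mathrm{MON}_d^n$ is 1-low and satisfies (see [5])
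$$\sum_I|I|\,\hat f(I)^2=\sum_j\hat f(j)\le\sqrt d\;.\tag{1}$$

Let $P$ be a distribution on $\{0,1\}^n$, let $\eta\in[0,1/2)$, and put $\gamma_b=1-2\eta$. A *noisy example* for $f$ is a pair $(z,y)=(x\oplus a,\,f(x)\cdot b)$. Here $x$ is uniform, $a\sim P$, and the sign $b$ is $-1$ with probability $\eta$, all independently. For $\mu:\{0,1\}^n\to\mathbb C$, let
$$\alpha_I(\mu)=\sum_a\mu(a)\chi_I(a)\;.$$
A set $I$ *survives* $P$ if $\alpha_I(P)\ne0$. The fraction of all sets that survive is denoted by $\sigma(P)$.

**Lemma 2.1 ([4, 1])** *In a noisy example, $z$ is uniform and $\mathbb E[y\mid z]=\gamma_b\sum_I\alpha_I(P)\hat f(I)\chi_I(z)$. Thus two concepts have the same example distribution if and only if their Fourier coefficients agree on all surviving sets.*

*Proof.* The vector $z$ is uniform and independent of $a$, so $\mathbb E[y\mid z]=\gamma_b\,\mathbb E_a[f(z\oplus a)]$. Now expand $f$. □

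In Sections 3 to 5, the rate $p\in(0,1/2)$ is fixed, and constants may depend on it. Put
$$q=1-p,\qquad\gamma=1-2p,\qquad\theta=\sqrt{\gamma/(p^2+q^2)}<1\;.$$
Let $B_n(a)=p^{|a|}q^{n-|a|}$ be the product distribution, so that $\alpha_I(B_n)=\gamma^{|I|}$.

**Definition 2.2** A distribution $P$ on $\{0,1\}^n$ is *$\varepsilon$-close* if $|P(a)-B_n(a)|\le\varepsilon B_n(a)$ for all $a$. It is *$t$-wise independent* if any $t$ coordinates are distributed as under $B_n$, or equivalently, if $\alpha_I(P)=\gamma^{|I|}$ for all $|I|\le t$.

Both properties are preserved by taking marginals and by appending independent coordinates of rate $p$. In lower bounds, it therefore suffices to specify the noise on the first $d$ coordinates. If $P$ is $\varepsilon$-close, then $|\alpha_I(P)-\gamma^{|I|}|\le\varepsilon$ for all $I$.

The *error* of a randomized algorithm on a target $f$ is the expectation of $\mathbb P_x[h(x)\ne f(x)]$, where $h$ is its output. We denote by $\mathrm{opt}(\mathcal C,P)$ the infimum, over all algorithms, of the largest error on a concept in $\mathcal C$. The algorithms may depend on $\mathcal C$, $P$, and $\eta$, and neither their sample size nor their running time is restricted.

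For $f\in\mathcal F_{[d]}$, average $h$ over the run of the algorithm and over the last $n-d$ variables. This gives the *mean hypothesis* $H:\{0,1\}^d\to[-1,1]$. It depends on $f$ only through the example distribution, and
$$\text{the error on } f \text{ equals }\tfrac12\big(1-\langle H,f\rangle\big)\;.\tag{2}$$

## 3 Erasing Almost All Fourier Coefficients

Almost all subsets of $[k]$ have size close to $k/2$. We cancel these levels and leave the lowest levels untouched.

**Lemma 3.1** *Let $k$ and $r$ be integers with $1\le r<k/4$, and suppose that*
$$\varepsilon:=\theta^k\,\gamma^{-r}\Big(\frac{k}{pr}\Big)^{4r}\le1\;.$$
*Then there is an $\varepsilon$-close and $r$-wise independent distribution $Q$ on $\{0,1\}^k$ such that $\alpha_I(Q)=0$ whenever $\big||I|-k/2\big|\le r$.*

*Proof.* For $\mu:\{0,1\}^k\to\mathbb C$, let $\|\mu\|_*=\max_a|\mu(a)|/B_k(a)$, and define
$$(L\mu)(a)=\frac12\sum_{j=1}^k\big(\mu(a)-\mu(a\oplus e_j)\big)\;,$$
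where $e_j$ is the $j$-th unit vector. Then $\alpha_I(L\mu)=|I|\,\alpha_I(\mu)$. Since $B_k(a\oplus e_j)\le(q/p)B_k(a)$, we have for $0\le\ell\le k$
$$\|(L-\ell)\mu\|_*\le\Big(\frac k2+\frac{kq}{2p}\Big)\|\mu\|_*=\frac k{2p}\|\mu\|_*\;.\tag{3}$$

Let $\nu(a)=\mathrm i^{|a|}B_k(a)$, where $\mathrm i^2=-1$. Then $\|\nu\|_*=1$ and $\alpha_I(\nu)=\nu_{|I|}$, where
$$\nu_\ell=(q+\mathrm ip)^{k-\ell}(q-\mathrm ip)^\ell\;.$$
The reason for this choice is that $|\nu_\ell|=(p^2+q^2)^{k/2}$ on every level.

Let $W$ be the set of integers $\ell$ with $|\ell-k/2|\le r$. It is disjoint from $\{0,\dots,r\}$. List the union of the two sets as $\ell_0<\dots<\ell_s$, so that $s\le3r+1\le4r$. Let $\pi$ be the complex polynomial of degree at most $s$ with
$$\pi(\ell)=0\ \text{ for }\ell\in\{0,\dots,r\},\qquad\pi(\ell)=\gamma^\ell/\nu_\ell\ \text{ for }\ell\in W\;.$$
All these values have modulus at most $\theta^k\gamma^{-r}$. Put $\mu=\pi(L)\nu$. By Lagrange's formula,
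$$\mu=\sum_{j=0}^s\pi(\ell_j)\prod_{m\ne j}\frac{L-\ell_m}{\ell_j-\ell_m}\;\nu\;.$$
The nodes are distinct integers, so $\prod_{m\neq j}|\ell_j-\ell_m|\ge j!\,(s-j)!$. Together with (3), this yields
$$\|\mu\|_*\le\theta^k\gamma^{-r}\Big(\frac k{2p}\Big)^s\frac{2^s}{s!}\le\theta^k\gamma^{-r}\frac{(k/p)^{4r}}{(4r)!}\le\varepsilon\;.$$
Here we used that $(k/p)^s/s!$ is nondecreasing for $s\le k/p$, and that $(4r)!\ge(4r/e)^{4r}\ge r^{4r}$.

Set $Q=B_k-\operatorname{Re}\mu$. Then $|Q-B_k|\le\varepsilon B_k$, and in particular $Q\ge0$. Moreover,
$$\alpha_I(Q)=\gamma^{|I|}-\operatorname{Re}\big(\pi(|I|)\,\nu_{|I|}\big)\;.$$
This equals $\gamma^{|I|}$ for $|I|\le r$ and $0$ for $|I|\in W$. The case $I=\emptyset$ shows that $Q$ has total mass one. □

**Corollary 3.2** *For every $\lambda\in(\theta,1)$ there is a $\beta>0$ such that for all sufficiently large $k$, some $\lambda^k$-close and $\lceil\beta k\rceil$-wise independent distribution $Q$ on $\{0,1\}^k$ satisfies $\sigma(Q)\le2e^{-2\beta^2k}$.*

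*Proof.* Take $r=\lceil\beta k\rceil$ in Lemma 3.1. As $k$ grows, $\varepsilon^{1/k}$ tends to $\theta\gamma^{-\beta}(p\beta)^{-4\beta}$, which is less than $\lambda$ for small $\beta$. The bound on $\sigma(Q)$ is Hoeffding's inequality [10]. □

## 4 Learning Typical Juntas—A Sharp Threshold

In this section, constants may also depend on $\lambda$.

**Theorem 4.1** *Fix $p\in(0,1/2)$ and $\lambda\in(0,1)$, and let $d$ be sufficiently large.*

*(a) If $\lambda<\theta$, there is an algorithm with the following property. For every $\lambda^d$-close $P$ and every $R\subseteq[n]$ of size $d$, it exactly learns all but a $2^{-\Omega(d)}$ fraction of the concepts in $\mathcal F_R$ with confidence $1-\delta$. It is given $d,\eta,\delta$, but neither $P$ nor $R$. It uses $\mathrm{poly}(\log n,2^d,\log(1/\delta),\gamma_b^{-1})$ examples and time $\mathrm{poly}(n,2^d,\log(1/\delta),\gamma_b^{-1})$.*

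*(b) If $\lambda>\theta$, there is a $\lambda^d$-close and $\Omega(d)$-wise independent $P$ under which every algorithm has error at least $1/2-2^{-\Omega(d)}$ on all but a $2^{-\Omega(d)}$ fraction of the concepts in $\mathcal F_{[d]}$. This holds for any number of examples, even if $P$ is known and $\eta=0$.*

### 4.1 Below the Threshold

We use the two-phase algorithm of [1] as if the noise were independent, but cut off the Fourier expansion at a level $\ell$. We call this algorithm `Learn-Truncated`. All estimates are empirical means.

1. Let $\tau=\gamma_b\gamma2^{-d}$. Estimate $\mathbb E[y\chi_{\{j\}}(z)]$ to within $\tau/3$ for all $j\in[n]$. Let $R'$ be the set of indices whose estimate has absolute value at least $\tau/2$. If $|R'|>d$, output a constant.
2. For all $I\subseteq R'$ with $|I|\le\ell$, compute an estimate $E_I$ of $\mathbb E[y\chi_I(z)]$ to within $\gamma_b\gamma^d4^{-d}$.
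3. Output the sign of $\tilde G=\sum_I\gamma_b^{-1}\gamma^{-|I|}E_I\,\chi_I$.

**Lemma 4.2** *Let $f$ be a 1-low $d$-junta, and suppose that $\alpha_{\{j\}}(P)\ge\gamma/2$ for all $j$. Put*
$$G=\sum_{|I|\le\ell}\frac{\alpha_I(P)}{\gamma^{|I|}}\hat f(I)\chi_I\;.$$
*Within the resources stated in Theorem 4.1(a), `Learn-Truncated` achieves $\|\tilde G-G\|_\infty\le2^{-d}$ with probability at least $1-\delta$.*

*Proof.* By Hoeffding's inequality, $O\big((d+\log(n/\delta))\,16^d\gamma^{-2d}\gamma_b^{-2}\big)$ fresh examples per phase make all estimates accurate with probability at least $1-\delta$. By Lemma 2.1, $\mathbb E[y\chi_I(z)]=\gamma_b\alpha_I(P)\hat f(I)$. Nonzero coefficients of $f$ have absolute value at least $2^{1-d}$, so $R'$ is the set of relevant variables. Each of the at most $2^d$ coefficients of $\tilde G$ is then within $4^{-d}$ of that of $G$. □

*Proof of Theorem 4.1(a).* Choose $\beta\in(0,1/2)$ with $\lambda\gamma^{-\beta}<\theta$, and let $\ell=\lfloor(1/2+\beta)d\rfloor$. For large $d$, we have $\alpha_{\{j\}}(P)\ge\gamma-\lambda^d\ge\gamma/2$.

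The marginal $P_R$ of $P$ on $R$ is $\lambda^d$-close. Hence Parseval's equation gives
$$\sum_{I\subseteq R}\big(\alpha_I(P)-\gamma^{|I|}\big)^2=2^d\sum_a\big(P_R(a)-B_d(a)\big)^2\le2^d\lambda^{2d}(p^2+q^2)^d\;.\tag{4}$$
Let $m_I=\alpha_I(P)/\gamma^{|I|}$ for $|I|\le\ell$, and $m_I=0$ otherwise. At most an $e^{-2\beta^2d}$ fraction of the subsets of $R$ have size above $\ell$. For the others, $\gamma^{2|I|}\ge\gamma^{(1+2\beta)d}$. By (4),
$$V:=2^{-d}\sum_{I\subseteq R}(m_I-1)^2\le e^{-2\beta^2d}+\big(\lambda\gamma^{-\beta}/\theta\big)^{2d}=2^{-\Omega(d)}\;.\tag{5}$$

Let $f\in\mathcal F_R$ be uniformly random, and regard it as a function on $\{0,1\}^R$. Then
$$G(x)-f(x)=\sum_{x'}g(x\oplus x')f(x'),\qquad\text{where } g=2^{-d}\sum_{I\subseteq R}(m_I-1)\chi_I\;.$$
The values $f(x')$ are independent random signs, and $\sum_{x'}g(x')^2=V$. By Hoeffding's inequality and a union bound over $x$,
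$$\mathbb P_f\big[\|G-f\|_\infty\ge\tfrac12\big]\le2^{d+1}e^{-1/(8V)}\le2^{-\Omega(d)}\;.$$
For $j\in R$, the number $2^d\hat f(j)$ is a sum of $2^d$ random signs, so it vanishes with probability at most $2^{-d/2}$. Thus all but a $2^{-\Omega(d)}$ fraction of the concepts are 1-low and satisfy $\|G-f\|_\infty<1/2$. For these, Lemma 4.2 gives $\operatorname{sgn}\tilde G=f$ with probability at least $1-\delta$. □

### 4.2 Above the Threshold

*Proof of Theorem 4.1(b).* On the first $d$ coordinates, use the distribution $Q$ of Corollary 3.2 with $k=d$. Let $\kappa=2e^{-2\beta^2d}$. At most $\kappa2^d$ subsets of $[d]$ survive, and $\kappa2^d\ge1$ because $\emptyset$ does. Each Fourier coefficient takes at most $2^{d+1}$ values on $\mathcal F_{[d]}$. By Lemma 2.1, a given algorithm therefore has at most $2^{(d+1)\kappa2^d}$ different mean hypotheses.

Let $\xi=2\sqrt{(d+1)\kappa}=2^{-\Omega(d)}$. For a fixed $H:\{0,1\}^d\to[-1,1]$ and a uniformly random $f$, Hoeffding's inequality gives
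$$\mathbb P_f[\langle H,f\rangle\ge\xi]\le e^{-\xi^22^d/2}=e^{-2(d+1)\kappa2^d}\;.$$
So with probability at least $1-e^{-d}$, the concept $f$ has inner product less than $\xi$ with every mean hypothesis, including its own. The claim follows from (2). □

**Remark 4.3** The lower bounds of this and the next section do not need equal rates. Given $p_1,\dots,p_n\in[p,1-p]$, add independent product noise with rates $p'_j$, where $1-2p_j=\gamma(1-2p_j')$. Closeness and $t$-wise independence are preserved, now with respect to the product distribution with rates $p_j$. Learning does not become easier, since the learner could have added this noise itself.

## 5 Learning Monotone Juntas

By (1), monotone juntas have little Fourier weight near level $d/2$. We therefore apply the construction to many small blocks.

**Theorem 5.1** *For every $p\in(0,1/2)$ there is a $c\in(0,1)$ such that the following holds for all integers $t$ with $\log d\le t\le cd$.*

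*(a) There is a distribution $P$, both $2^{-t}$-close and $t$-wise independent, such that*
$$\mathrm{opt}(\mathrm{MON}^n_d,P)\ge c\cdot\min\{1,\sqrt d/t\}\;.$$
*If $t\le c\sqrt d$, then moreover $\mathrm{opt}(\mathrm{MON}^n_d,P)\ge\frac12-O\big(\frac t{\sqrt d}\log\frac{\sqrt d}t\big)$.*

*(b) If $P$ is $2^{-t}$-close or $t$-wise independent, then `Learn-Truncated`, with a level $\ell$ depending only on $p$ and $t$, has error $O(\sqrt d/t)$ on every $f\in\mathrm{MON}_d^n$. It uses $\mathrm{poly}(\log n,2^d,\gamma_b^{-1})$ examples and time $\mathrm{poly}(n,2^d,\gamma_b^{-1})$.*

A linear upper limit on $t$ is necessary in (a). If $P$ is $d$-wise independent, then all sets of size at most $d$ survive, and the optimal error is zero.

The proof requires some preparation. The first step is to hide the difference between two monotone functions in the erased coefficients.

**Lemma 5.2** *Let $k$ be even, and let $Q$ be a distribution on $\{0,1\}^k$ with $\sigma(Q)\le1/(30k^{3/2})$. Then there are nondecreasing functions $g_0,g_1:\{0,1\}^k\to\{0,1\}$, both of mean $1/2$, such that*

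*(a) $\zeta:=\mathbb P_x[g_0(x)\ne g_1(x)]$ satisfies $1/(4\sqrt{2k})\le\zeta\le1/2$, and*

*(b) for uniform $x$ and $a\sim Q$, the pairs $(x\oplus a,g_0(x))$ and $(x\oplus a,g_1(x))$ are identically distributed.*

*Proof.* Let $M=\{x:|x|=k/2\}$. Its size is even and lies between $2^k/\sqrt{2k}$ and $2^{k-1}$. Define the *signature* of $A\subseteq M$ to be the list of the integers $\sum_{x\in A}\chi_I(x)$, where $I$ runs through the surviving sets. The number of signatures is at most
$$2^{(k+1)\sigma(Q)2^k}\le2^{|M|/10}\;.$$
Hence some signature is shared by at least $2^{0.9|M|}$ sets. By the entropy bound, a Hamming ball of radius $|M|/4$ contains at most $2^{0.82|M|}$ subsets of $M$. So there are sets $A,A'$ with the same signature and $|A\triangle A'|>|M|/4$.

The disjoint sets $A_0=A\setminus A'$ and $A_1=A'\setminus A$ also have equal signatures. Since $\emptyset$ survives, $|A_0|=|A_1|\le|M|/2$. Choose $C\subseteq M\setminus(A_0\cup A_1)$ of size $|M|/2-|A_0|$. For $j\in\{0,1\}$, let $g_j$ be the indicator function of
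$$\{x:|x|>k/2\}\cup C\cup A_j\;.$$
Both functions are nondecreasing and have mean $1/2$. They differ exactly on $A\triangle A'$, which gives (a). Part (b) follows from Lemma 2.1. □

To amplify the distance $\zeta$, we need a noise-sensitive monotone function. Let $X\in\{0,1\}^N$ be uniform, and obtain $X'$ by flipping each bit of $X$ independently with probability $\zeta$. For a concept $F$ on $N$ variables, put
$$S_\zeta(F)=\mathbb E[F(X)F(X')]=\sum_I(1-2\zeta)^{|I|}\hat F(I)^2\;.$$
The next lemma is a variant of results in [14, 3, 12]. We prove the form that we need.

**Lemma 5.3** *Let $N\ge1$, $0<\zeta\le1/2$, and $K=\zeta\sqrt N$.*

*(a) If $K\ge3$, some monotone $F$ satisfies $S_\zeta(F)\le(11\ln K/K)^2$.*

*(b) Some monotone $F$ satisfies $\mathbb P[F(X)\ne F(X')]\ge\min\{1,K\}/800$.*

*Proof.* (a) Let $w=\lceil4\ln K/\zeta\rceil\le5\ln K/\zeta$. Let $F$ be a random DNF whose number of terms is Poisson distributed with mean $2^w\ln2$. Each term is the conjunction of $w$ independently and uniformly chosen variables. Put
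$$s=\frac{2|X|}N,\qquad s'=\frac{2|X'|}N,\qquad s''=\frac{2|X\wedge X'|}N\;,$$
and let $u,u',v$ be the $w$-th powers of these numbers. For fixed $X$ and $X'$, the formula is false at $X$ with probability $2^{-u}$, at $X'$ with probability $2^{-u'}$, and at both with probability $2^{-u-u'+v}$. With $\varphi(s)=2^{1-s^w}-1$, we obtain
$$\mathbb E_F[F(X)F(X')]=\varphi(s)\varphi(s')+4\cdot2^{-u-u'}(2^v-1)\le\varphi(s)\varphi(s')+4\min\{1,v\}\;,$$
where the inequality uses $v\le u$.

We have $\varphi(1)=0$ and $|\varphi'|\le2w$ on $[0,\infty)$. Both $s$ and $s'$ have mean $1$ and variance $1/N$, so $\mathbb E[\varphi(s)\varphi(s')]\le4w^2/N$ by the Cauchy–Schwarz inequality. The variable $s''$ has mean $1-\zeta$ and variance at most $1/N$. By Chebyshev's inequality, it exceeds $1-\zeta/2$ with probability at most $4/K^2$. Otherwise $v\le e^{-\zeta w/2}\le1/K^2$. Altogether,
$$\mathbb E_F[S_\zeta(F)]\le\frac{100\ln^2K+20}{K^2}\le\Big(\frac{11\ln K}K\Big)^2\;.$$

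(b) The probability in question is $(1-S_\zeta(F))/2$. If $K\ge200$, part (a) makes it at least $1/4$. So let $K<200$, and put $\zeta_0=200/\sqrt N>\zeta$.

If $\zeta_0\le1/2$, take the function that (a) provides for $\zeta_0$. The expression $(1-S_\zeta(F))/2$ is concave in $\zeta\in[0,1/2]$ and vanishes at $0$. Hence it is at least $\zeta/(4\zeta_0)=K/800$. If $\zeta_0>1/2$, a single variable gives probability $\zeta>K/400$. □

**Proposition 5.4** *Let $k\le d$ and $Q$ be as in Lemma 5.2, and let $N=\lfloor d/k\rfloor$. Let $P$ consist of independent copies of $Q$ on $N$ disjoint blocks in $[d]$ and of an arbitrary independent distribution on the other coordinates. Put $K=\sqrt d/(16k)$. Then*
$$\mathrm{opt}(\mathrm{MON}_d^n,P)\ge\frac{\min\{1,K\}}{1600}\;.$$
*If $K\ge3$, then also $\mathrm{opt}(\mathrm{MON}_d^n,P)\ge\frac12-\frac{6\ln K}K$.*

*Proof.* Take $g_0,g_1,\zeta$ from Lemma 5.2. Since $N\ge d/(2k)$, we have $(\zeta/2)\sqrt N\ge K$. Let $x^1,\dots,x^N$ be the blocks of $x$. For a monotone $F$ and $\omega\in\{0,1\}^N$, define
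$$f_\omega(x)=F\big(g_{\omega_1}(x^1),\dots,g_{\omega_N}(x^N)\big)\;.$$
Each $f_\omega$ lies in $\mathrm{MON}^n_d$. The pairs $(x^j\oplus a^j,g_{\omega_j}(x^j))$ are independent, and their distributions do not depend on $\omega$. Hence all $f_\omega$ have the same example distribution.

For the first bound, choose $F$ by Lemma 5.3(b). Each pair $(g_0(x^j),g_1(x^j))$ consists of a uniform bit and a copy flipped with probability $\zeta$. So $f_{0\dots0}$ and $f_{1\dots1}$ differ on at least a $\min\{1,K\}/800$ fraction of the inputs. By the triangle inequality, every algorithm has at least half this error on one of them.

For the second bound, choose $F$ by Lemma 5.3(a) for the flip probability $\zeta/2$. Let $\omega,\omega'$ be uniform and independent. Then each pair $(g_{\omega_j}(x^j),g_{\omega'_j}(x^j))$ has flip probability $\zeta/2$, and therefore $\|\mathbb E_\omega f_\omega\|_2^2=S_{\zeta/2}(F)$. The common mean hypothesis $H$ satisfies
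$$\mathbb E_\omega\langle H,f_\omega\rangle\le\|\mathbb E_\omega f_\omega\|_2\le\frac{11\ln K}K\;,$$
because $\ln K/K$ decreases for $K\ge3$. Now apply (2). □

*Proof of Theorem 5.1.* (a) Let $\lambda=(1+\theta)/2$, and let $k=Ct$ for a sufficiently large even constant $C$. The distribution $Q$ of Corollary 3.2 is then $8^{-t}$-close and $t$-wise independent, and $\sigma(Q)\le1/(30k^{3/2})$. For $c\le1/C$, we have $k\le d$.

Form $P$ as in Proposition 5.4, with product noise of rate $p$ outside the blocks. It is $t$-wise independent. Since $N\le d\le2^t$, the ratio $P(a)/B_n(a)$ lies between
$$(1-8^{-t})^N\ge1-2^{-t}\qquad\text{and}\qquad(1+8^{-t})^N\le1+2^{-t}\;.$$
Both lower bounds follow from Proposition 5.4 with $K=\sqrt d/(16Ct)$, once $c$ is small enough.

(b) Let $\ell=\min\{t,\lfloor t/(2\log(1/\gamma))\rfloor\}$. The claim is trivial for bounded $t$, so assume $t\ge2$ and $\ell\ge1$. Under either hypothesis on $P$,
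$$\big|\alpha_I(P)/\gamma^{|I|}-1\big|\le2^{-t/2}\le\tfrac12\qquad\text{for }|I|\le\ell\;.$$
Hence Lemma 4.2 applies, and (1) yields $\|G-f\|_2^2\le2^{-t}+\sqrt d/\ell$. The sign of $\tilde G$ differs from $f$ on at most a $\|\tilde G-f\|_2^2$ fraction of the inputs. With $\delta=1/d$, the error is therefore at most
$$\frac1d+2\cdot4^{-d}+2\Big(2^{-t}+\frac{\sqrt d}\ell\Big)=O\Big(\frac{\sqrt d}t\Big)\;.\qquad□$$

## 6 Arbitrary Noise with Small Rates

We now drop all independence assumptions and let $p$ vary with $d$. The distribution $P$ has *rates at most $p$* if $\mathbb P_{a\sim P}[a_j=1]\le p$ for all $j$. For any $p<1/2$, this suffices to infer the relevant variables of a monotone junta. Determining the junta itself requires much smaller rates. The constants below are absolute, and the positive statements make no claim about efficiency.

**Theorem 6.1** *Let $0<p\le1/2$ and $m=\lfloor d/2\rfloor$.*

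*(a) The class $\mathrm{MON}^n_d$ is exactly learnable under every known $P$ with rates at most $p$ if and only if $p<1/(2m)$.*

*(b) Every $P$ with rates at most $p$ satisfies $\mathrm{opt}(\mathrm{MON}^n_d,P)\le2p\sqrt d$.*

*(c) There is a constant $C$ such that for $p\ge C(\log d)/d$, some $P$ with rates at most $p$ satisfies $\mathrm{opt}(\mathrm{MON}^n_d,P)=\Omega(\min\{1,p\sqrt d/\log d\})$. For this $P$, the optimal error tends to $1/2$ if $p\sqrt d/\log d\to\infty$.*

*Proof.* By a union bound, $\alpha_I(P)\ge1-2p|I|$. So all sets of size less than $1/(2p)$ survive.

(a) Let $p<1/(2m)$, and suppose that $f,g\in\mathrm{MON}_d^n$ have the same example distribution. Their coefficients agree up to level $m\ge1$. In particular, they have the same relevant variables, so we may regard $u=f-g$ as a function on $\{0,1\}^d$. By monotonicity, $u$ never takes opposite signs at the two ends of an edge. Thus
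$$0\le\sum_{j=1}^d\mathbb E_x[u(x)u(x\oplus e_j)]=\sum_{|I|>m}(d-2|I|)\,\hat u(I)^2\;,$$
which forces $u=0$. Hence the finitely many concepts have distinct example distributions, and sufficiently many examples identify the target.

Conversely, let $P$ flip exactly one of the first $2m$ attributes, chosen uniformly. Its rates are at most $1/(2m)$, and $\alpha_I(P)=0$ for all $I\subseteq[2m]$ of size $m$. The function $v(x)=\prod_{j=1}^m(x_{2j-1}-x_{2j})$ is supported on the middle layer of $\{0,1\}^{2m}$ and has all its Fourier weight on level $m$. Let $f$ and $g$ be true above the middle layer and false below it. On the layer, let $f$ be true exactly where $v=1$, and $g$ exactly where $v=-1$. Both are monotone and $g-f=2v\neq0$. By Lemma 2.1, they cannot be distinguished.

(b) The coefficients $\hat f(I)$ with $|I|<1/(2p)$ can be estimated to any precision. By (1), the remaining Fourier weight is at most $2p\sqrt d$. Output the sign of the estimated truncated expansion.

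(c) Let $r=\lceil1/(2p)\rceil\le1/p$, let $w$ be the least even integer with $2^w\ge30d^{5/2}$, and put $k=rw$. For suitable $C$, we have $k\le d$. Split $k$ coordinates into $r$ groups of size $w$. Let $Q$ choose one group uniformly, fill it with uniform bits, and set all other bits to zero.

The rates of $Q$ are $1/(2r)\le p$, and $\alpha_I(Q)$ is the fraction of the groups that $I$ misses. Hence
$$\sigma(Q)\le r2^{-w}\le\frac1{30k^{3/2}}\;.$$
Apply Proposition 5.4 with no noise outside the blocks, and note that $K=\Omega(p\sqrt d/\log d)$. □

## 7 Conclusion

For uniformly distributed attributes and a fixed noise rate, the product assumption in [1] can be relaxed only by an exponentially small amount, even for the classes on which the algorithm performs best. Exact learning of typical juntas tolerates a relative perturbation of $\lambda^d$ for $\lambda<\theta$, and even weak learning fails for $\lambda>\theta$. Approximating monotone juntas to a small constant error tolerates $2^{-\Theta(\sqrt d)}$. Knowing the noise distribution improves neither the base $\theta$ nor the order $\sqrt d$.

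Two questions remain open. One is whether the factor $\log d$ in Theorem 6.1(c) is necessary. The other is whether $t$-wise independence alone has a sharp threshold $t=(c_p+o(1))d$ for typical juntas. Theorem 4.1(b) shows that the critical value is linear in $d$.
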